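# Never Mind the Folds: Unlimited Sampling and Sparse Super-Resolution from O(K) Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Unlimited Sensing Framework (USF), a signal is folded before it is digitized, so that no amplitude saturates the converter. Existing single-channel guarantees for super-resolving $K$ spikes from such data rely on oversampling, and their cost grows with the bandwidth, the amplitude or the number of folds. We show that the sparsity of the spikes can undo the folds by itself, efficiently and stably. For the ideal low-pass kernel and almost every sampling rate, however far below the Nyquist rate, a deterministic polynomial-time algorithm recovers every $K$-spike signal from $O(K)$ noisy modulo samples. With a known threshold and dynamic range $A$, it needs only $\eta\log_2A+O(K)$ bits per sample for any fixed $\eta>0$, and its error does not grow with $A$. At higher precision, the method also works when the threshold is unknown or the folds have several unknown heights. Any $M$ faulty folds cost $O(M)$ further samples.

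**Index Terms:** Finite rate of innovation, lattice reduction, modulo sampling, Prony's method, super-resolution.

## I. Introduction

The USF [1], [2] protects an analog-to-digital converter (ADC) from clipping by splitting acquisition into two parts.

- **Folding in hardware.** The input is reduced modulo $2\lambda$ into $[-\lambda,\lambda)$ and then sampled. In a real circuit the fold heights may differ from $2\lambda$ [2].
- **Unfolding in software.** A decoder uses a signal model to restore what was removed.

Bandlimited signals of finite energy can be unfolded at any rate above the Nyquist rate [3]. This is unstable without an a priori bound on the input and stable with one [4].

**Motivation.** Without folding, $K$ spikes seen through an ideal low-pass filter can be computed from $O(K)$ samples [5]. The basic question for super-resolution in the USF is whether this survives folding.

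The first method [6] needs $2K+1+7\|g\|_\infty/\lambda$ samples of the filtered signal $g$, taken well above the Nyquist rate. Bhandari [7] observed that it makes no use of sparsity when unfolding. His US-SR method treats the folds as a second sparse signal, allows arbitrary fold heights and needs no knowledge of $\lambda$. It takes $2(P+M_\lambda+1)$ samples, where $P\ge K$ is the highest harmonic of a periodic kernel and $M_\lambda$ is the number of folds. But $M_\lambda$ grows with the dynamic range, and the folds are still found from unused bandwidth.

Later work leaves the question open. For spline kernels, the sampling period in [8] shrinks as the amplitude grows. Uniqueness at all amplitudes is known for periodic signals above the Nyquist rate [9], [10], and for sparse vectors under generic measurements [11], without a polynomial-time guarantee at those sample counts. Rate-independent algorithms use several modulo channels [12], [13]. The single-channel multiband method of [14] needs known carriers and some unfolded initial samples.

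**Contributions.** We answer the question for the ideal low-pass kernel. The key idea is to replace Prony's annihilating polynomial by an *integer-valued* approximate annihilator. Multiplying by it preserves the arithmetic of the folds, so it can be found from folded data.

- ▶ **Known threshold.** $O((K+M)/\eta^2)$ samples suffice in polynomial time, with $M$ faulty folds and noise of order $A^{-\eta}$ (Theorem 1a). The count is independent of bandwidth, amplitude and $M_\lambda$, and the guarantee covers all signals.
- ▶ **Unknown fold heights.** If the folds are integer combinations of $J$ unknown numbers, $O(J^3(K+M))$ samples suffice in polynomial time (Theorem 1b). Thus the agnostic character of US-SR is retained, while only faulty folds cost samples.
- ▶ **What replaces $M_\lambda$.** Uniqueness takes $\Theta(K+J)$ samples (Theorem 2). For the general periodic kernels of [7], $O(J^2P)$ samples suffice in polynomial time (Theorem 3).

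Several ingredients are borrowed. Clearing the poles of sinc samples with a polynomial is from [5], and including error positions among its roots is the Welch–Berlekamp idea [15]. Lattice reduction [16] has been used to find nearly vanishing integer polynomials [17] and to undo modular reduction in linear models [18], [19]. Integer combinations of modulo data underlie integer forcing [20]. Stability is related to the distance of integer vectors from a signal space in [4]. Measuring a residue by the dimension of its span is the rank metric of [21].

## II. Problem Setup

Measure time in units of the sampling period $T$ and put $\theta=\Omega T>0$, where $\Omega$ is the bandwidth. We do not impose the Nyquist condition $\theta\le\pi$. The signal and its filtered version are

$$s_K(t)=\sum_{k=0}^{K-1}c_k\delta(t-t_k),\qquad g(t)=\sum_{k=0}^{K-1}c_k\frac{\sin\theta(t-t_k)}{t-t_k},$$

with $c_k\in\mathbb R$ and $t_k\in[0,N]$. We observe

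$$y[n]=g(n)-r[n]+e[n],\qquad n=0,\dots,N,\qquad |e[n]|\le\varepsilon\le1, \tag{1}$$

where $r$ is the residue removed by folding and $e$ includes quantization.

Let $S$ be the forward shift and $\Delta=S-1$. We assume that

$$\Delta r[n]=\sum_{i=1}^J\mu_i z_i[n],\qquad \mu_i\in\mathbb R,\quad z_i\in\mathbb Z^N, \tag{2}$$

except at $M$ or fewer *faulty* indices. There $\Delta r$ is arbitrary and we set $z_i=0$. Folds may occur at every sample.

An ideal ADC has $J=1$, $\mu_1=2\lambda$ and $M=0$. Unequal upward and downward folds give $J=2$. The problem is *calibrated* if $J=1$ and $\mu_1$ is known; we then choose units with $\mu_1=1$. Otherwise it is *agnostic*.

The decoder knows $\theta,K,J,M$, the noise bound $\varepsilon>0$, and a common bound $A\ge2$ on $(1+\theta)\sum_k|c_k|$, $|y[n]|$ and $|z_i[n]|$. Its goal is to estimate the moments

$$m_\ell=\sum_k\sigma_k(t_k/N)^\ell,\qquad \sigma_k=c_ke^{-\jmath\theta t_k},\qquad 0\le\ell<2K, \tag{3}$$

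from which Prony's method returns $s_K$.

**Admissible Rates.** Write $x=e^{\jmath\theta}$ and $\xi=2\cos\theta$. Let $\operatorname{ht}(a)$ be the largest absolute coefficient of a polynomial $a$. We call $\theta$ *admissible of type* $\nu\ge1$ if for every $D\ge1$ there is $\gamma_D>0$ such that

$$|a(\xi)|\ge\gamma_D\operatorname{ht}(a)^{-\nu D}\qquad\text{for all nonzero }a\in\mathbb Z[X]\text{ with }\deg a\le D. \tag{4}$$

Sprindžuk [22] proved that almost every real $\xi$ satisfies (4) for every $\nu>1$. Hence almost every $\theta$ is admissible of type 2.

Mahler [23] proved (4), for some $\nu$, with $e^\alpha$ in place of $\xi$ whenever $\alpha\ne0$ is algebraic. Since $x^Da(\xi)$ is an integer polynomial in $x$ of degree at most $2D$, every algebraic $\theta>0$ is admissible. So is every positive $\theta\in1+2\pi\mathbb Z$.

A dense set of rates must be excluded. If $\cos\theta$ is rational, all samples of a unit spike at $t=1/2$ are rational multiples of $\sin(\theta/2)$. A suitable nonzero amplitude then makes the spike invisible modulo 1.

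## III. Recovery via Integer Annihilation

Fix an admissible $\theta$. Vectors are indexed by the *window* $0\le n<N$, and products are pointwise. For vectors and polynomials, $\|\cdot\|$ is the maximum modulus on the window, and $\operatorname{dist}$ refers to this norm.

We write $a\lesssim b$ if $a\le C^Nb$, where $C$ depends only on $\theta\bmod2\pi$ and on the fixed parameters $\nu,\eta,J,\kappa$.

**Simplifying Measurements.** For a complex polynomial $p$ define

$$u_p[n]=\operatorname{Im}(x^np(n)),\qquad U_d=\{u_p:\deg p\le d\}.$$

Each $U_d$ is a known real subspace of $\mathbb R^N$. With

$$G(t)=\sum_k\sigma_k\Big(\frac{x}{t-t_k+1}-\frac1{t-t_k}\Big),$$

we have $g(t+1)-g(t)=\operatorname{Im}(e^{\jmath\theta t}G(t))$.

Let $f[n]=\Delta g(n)$ at regular indices and $f[n]=\Delta y[n]-\Delta e[n]$ at faulty ones. Then

$$v:=\Delta y=f-\sum_i\mu_iz_i+\Delta e,\qquad \|v\|,\|f\|\le4A. \tag{5}$$

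One unknown polynomial accounts for both the spikes and the faults:

$$q_0(t)=\prod_k(t-t_k)(t-t_k+1)\prod_{n\text{ faulty}}(t-n),\qquad \deg q_0\le L:=2K+M.$$

Indeed, $p_0=q_0G$ is a polynomial of degree less than $\deg q_0$, and

$$q_0f=u_{p_0}. \tag{6}$$

The *Newton coefficients* of a polynomial $q$ are the numbers $\Delta^lq(0)$ in the expansion $q(t)=\sum_l\Delta^lq(0)\binom tl$. They are integers exactly when $q$ is integer-valued. Let $|q|_*$ be their largest modulus, so that $|\Delta q|_*\le|q|_*$.

**Lemma 1.** *Let $q,q',p$ be complex polynomials of degree at most $d<N$.*

*(a) The quantities $|q|_*$, $\|q\|$, $\max_{n=0,\dots,d}|q(n)|$ and $\max_{|\zeta|\le6N}|q(\zeta)|$ are each $\lesssim$ the others.*

*(b) For some integer $R\in[4N,5N)$ we have $|q(\zeta)|\gtrsim\|q\|$ on $|\zeta|=R$.*

*(c) If $\deg(qq')<N$, then $\|qq'\|\gtrsim\|q\|\|q'\|$.*

*(d) If $N\ge2d+2$, then $\|p\|\lesssim\|u_p\|$.*

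*Proof.* (a) Use $|q|_*\le2^d\max_{n\le d}|q(n)|$, and $|\binom\zeta l|\le2^{7N}$ for $|\zeta|\le6N$ and $l<N$.

(b) Write $q=c\prod_l(t-a_l)$ and put $q^\circ(t)=c\prod_l(4N+t-|a_l|)$. On $|\zeta|=4N+n$ we have $|q(\zeta)|\ge|q^\circ(n)|$. By (a), $\|q^\circ\|\gtrsim|q^\circ(-5N)|\ge\|q\|$.

(c) By the maximum principle, $|q'|\ge\|q'\|$ somewhere on the circle in (b). Apply (a) to $qq'$.

(d) The filter $(S-\bar x)^{d+1}$ annihilates $\bar x^n\overline{p(n)}$. For $0\le n\le d$ it therefore maps $u_p$ to $x^n\tilde p(n)/(2\jmath)$, where $\tilde p=(x-\bar x+x\Delta)^{d+1}p$. By (a), $|\tilde p|_*\lesssim\|u_p\|$. Since $x\ne\bar x$,

$$p=\sum_{l\le d}\binom{d+l}{l}\frac{(-x\Delta)^l\,\tilde p}{(x-\bar x)^{d+1+l}},$$

so $|p|_*\lesssim|\tilde p|_*$. ∎

**Towards an Integer Annihilator.** Equation (6) cannot be applied to folded data, because $q_0z_i$ is not an integer vector. At the price of a higher degree, we can approximate a multiple of $q_0$ by an integer-valued polynomial.

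**Lemma 2.** *Let $E\ge1$ be an integer, $d=2L(E+1)<N/2$ and $Q\ge1$. Let $\rho_1,\dots,\rho_J$ be real polynomials of degree at most $d$. There are integer-valued polynomials $q^*\ne0$ and $b_1,\dots,b_J$ with $\deg q^*\le d$ and*

$$\|q^*\|\lesssim Q,\qquad\|q^*\rho_i-b_i\|\lesssim Q^{-1/(4J)}. \tag{7}$$

*Moreover, whenever $h=qf+u_p$ with $q$ real and $\deg q,\deg p\le d_1$,*

$$\operatorname{dist}(q^*h,U_{d+d_1})\lesssim Q^{-E}\|h\|. \tag{8}$$

*Proof.* More than $Q^{d+1}$ polynomials of degree at most $d$ have integer Newton coefficients in $[0,Q]$. We sort them into cells in two ways.

First, project the coefficient vectors onto the orthogonal complement of the real multiples of $q_0$. In an orthonormal basis this gives at most $L$ coordinates, each bounded by $(d+1)Q$. Cut each coordinate range into $\lfloor Q^{E+1}\rfloor$ equal intervals.

Second, consider modulo 1 the $J(2d+1)$ Newton coefficients of the products with $\rho_1,\dots,\rho_J$. Cut each circle into $\lfloor Q^{1/(4J)}\rfloor$ equal arcs.

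There are at most $Q^{d/2+(2d+1)/4}\le Q^{d+1}$ cells, so two polynomials share one. By Lemma 1(a), their difference $q^*$ satisfies (7). It also satisfies $\|q^*-\alpha q_0\|\lesssim Q^{-E}$ for a real polynomial $\alpha$ with $\deg(\alpha q_0)\le d$. By (6),

$$\alpha q_0h=u_{\alpha(qp_0+q_0p)}\in U_{d+d_1},$$

which gives (8). ∎

To exclude false annihilators, we need integer vectors to stay away from $U_d$. It is essential that the exponent below be $O(d/N)$.

**Lemma 3.** *Let $0<\kappa\le1$, $d\ge1$ and $N\ge32(\nu+1)d/\kappa$. Every nonzero $w\in\mathbb Z^N$ satisfies*

$$\operatorname{dist}(w,U_d)\gtrsim\|w\|^{-\kappa}.$$

*Proof.* We construct two coprime integer filters that almost annihilate $U_d$, using a factorization argument familiar from transcendence theory [24]. Put $D=\lceil(\nu+1)(1+2/\kappa)\rceil$, so that $N\ge8dD$. Constants in $O(\cdot)$ depend only on $\xi,\nu,D$.

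Let $Y\ge1$. Dirichlet's box principle gives nonzero $a_1,a_3\in\mathbb Z[X]$ of degree at most $D$ with

$$\operatorname{ht}(a_1)\le Y,\quad a_1(\xi)=O(Y^{-D}),\qquad \operatorname{ht}(a_3)\le Y^{\nu+1},\quad a_3(\xi)=O(Y^{-(\nu+1)D}).$$

Factor $a_3=a_2\pi_1\cdots\pi_s$ in $\mathbb Z[X]$. Here the $\pi_l$ are nonconstant irreducible divisors of $a_1$, possibly repeated, and $a_2$ has no root in common with $a_1$.

A divisor of an integer polynomial $a$ of degree at most $D$ has height $O(\operatorname{ht}(a))$, by Gelfond's inequality [24]. So (4) gives $|\pi_l(\xi)|^{-1}=O(Y^{\nu\deg\pi_l})$. The degrees of the $\pi_l$ sum to at most $D$. Therefore

$$\operatorname{ht}(a_i)=O(Y^{\nu+1}),\qquad a_i(\xi)=O(Y^{-D}),\qquad i=1,2.$$

The polynomials $\chi_i(X)=X^{\deg a_i}a_i(X+1/X)$ are coprime and have degree at most $2D$. They have height $O(Y^{\nu+1})$, and $\chi_i(x)=O(Y^{-D})$.

The filter $\chi_i(S)$ acts on $x^np(n)$ by applying to $p$ the operator

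$$\chi_i(x+x\Delta)=\chi_i(x)+\Delta\,\tilde\chi_i(\Delta),$$

where $\tilde\chi_i$ has coefficients $O(Y^{\nu+1})$. Raise this to the power $2d$ and let $\deg p\le d$. Since $\Delta^{d+1}p=0$, each surviving binomial term contains at least $d$ factors $\chi_i(x)$. With $Z=Y^{2(\nu+1)d}$, we obtain

$$\|\chi_i(S)^{2d}u_p\|\lesssim Y^{-(D-\nu-1)d}|p|_*\le Z^{-1/\kappa}|p|_*.$$

The absolute sum of the taps of $\chi_i(S)^{2d}$ is $\lesssim Z$.

Now let $\|w-u_p\|=\operatorname{dist}(w,U_d)=:\beta$. We may assume $\beta\le1$, so $|p|_*\lesssim\|w\|$ by Lemma 1. Every output of $\chi_i(S)^{2d}w$ that involves only the window is an integer of modulus at most

$$C^N(Z^{-1/\kappa}\|w\|+Z\beta),$$

for some $C\ge1$. Choose $Y$ so that $Z=(2C^N\|w\|)^\kappa$.

If $C^NZ\beta<1/2$, all these outputs vanish. Then $w$ is orthogonal to the coefficient vector of every multiple of $\chi_1^{2d}$ or $\chi_2^{2d}$ of degree below $N$. These two polynomials are coprime, and their degrees sum to at most $8dD\le N$. By Bézout's identity, their multiples span all polynomials of degree below $N$, forcing $w=0$. Hence $\beta\ge1/(2C^NZ)\gtrsim\|w\|^{-\kappa}$. ∎

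**Leveraging Integer Annihilators for Super-resolution.** Fix $\eta\in(0,1]$ in the calibrated case and a target accuracy $\delta\in(0,1)$ in the agnostic case. Put $d=2L(E+1)$ and use the following parameters.

| Case | $B$ | $H$ | $E$ | $\beta$ | Noise allowed |
|---|---|---|---|---|---|
| Calibrated | $C_1^NA$ | $B^{\eta/4}$ | $\lceil8/\eta\rceil$ | $B^{-3\eta/4}$ | $\varepsilon\le B^{-\eta}$ |
| Agnostic | $C_1^NA/\delta$ | $B^{64J^2}$ | $1$ | $AH^{-1/(4J)}$ | $\varepsilon\le H^{-2}$ |

In both cases $H^{-E}A\le\beta\le1$ and $H\varepsilon\le\beta$. No constant hidden in $\lesssim$ depends on $B$, so the large constant $C_1$ can be chosen last. The requirements on $N$ are collected after Step 5.

**Step 1: Lattice Search.** Consider pairs $(q,w)$ with $q$ integer-valued, $\deg q\le d$ and $w\in\mathbb Z^N$. Let $\Pi_d$ be the orthogonal projection onto $U_d^\perp$. The vectors

$$\Big(\frac{(\Delta^lq(0))_{l\le d}}{H},\ \frac{w}{HA},\ \frac{\Pi_d(qv+w)}{\beta}\Big) \tag{9}$$

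form a known lattice of rank $N+d+1$. In polynomial time, the LLL algorithm [16] finds a nonzero vector at most $2^{(N+d)/2}$ times as long as the shortest one. Suppose some nonzero pair satisfies

$$\|q\|\lesssim H,\qquad\|w\|\lesssim HA,\qquad\operatorname{dist}(qv+w,U_d)\lesssim\beta. \tag{10}$$

Then the returned pair also satisfies (10), with a larger hidden constant.

**Step 2: A Short Vector Exists.** Apply Lemma 2 with $Q=H$ and $\rho_i=\mu_i$. In the calibrated case take $b_1=q^*$. For $w^*=\sum_ib_iz_i$, (5) gives

$$q^*v+w^*=q^*f+\sum_i(b_i-\mu_iq^*)z_i+q^*\Delta e.$$

The last two terms are $\lesssim\beta$. By (8) with $h=f$, the distance of $q^*f$ from $U_d$ is $\lesssim\beta$. The same identity gives $\|w^*\|\lesssim HA$. So $(q^*,w^*)$ satisfies (10).

Let $(q,w)$ be the returned pair. Orthogonal projection gives $p$ of degree at most $d$ with $\|qv+w+u_p\|\lesssim\beta$. By (5), the unknown vector $h=qf+u_p$ satisfies

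$$\Big\|h-\Big(\sum_i\mu_iqz_i-w\Big)\Big\|\lesssim\beta,\qquad\|h\|\lesssim HA. \tag{11}$$

The returned pair need not be $(q^*,w^*)$. The next two steps show that it nevertheless separates the signal from the folds.

**Step 3: Calibrated Case.** By (8),

$$\operatorname{dist}(q^*h,U_{2d})\lesssim H^{1-E}A\le H\beta.$$

Together with (11), this shows that the integer vector $w'=q^*(qz_1-w)$ satisfies

$$\operatorname{dist}(w',U_{2d})\lesssim H\beta=B^{-\eta/2},\qquad\|w'\|\lesssim H^2A\le B^2.$$

If $w'\ne0$, Lemma 3 with $\kappa=\eta/8$ makes this distance $\gtrsim B^{-\eta/4}$. For large $C_1$ these bounds are incompatible, so $w'=0$. If $q=0$, the same comparison applied to (10) gives $w=0$. Hence $q\ne0$.

Set $\tilde z[n]=w[n]/q(n)$ where $q(n)\ne0$, and $\tilde z[n]=0$ elsewhere. Then $\tilde z=z_1$ except at the zeros of $q'=qq^*$, of which there are at most $2d$. Thus $\tilde f=v+\tilde z$ satisfies

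$$q'\tilde f=q'(f+\Delta e).$$

The remaining errors are removed by linear algebra. By (6), the polynomial $\rho^*=q'q_0$, of degree at most $3d$, satisfies

$$\operatorname{dist}(\rho^*\tilde f,U_{3d})\le2\varepsilon\|\rho^*\|.$$

Compute a smallest singular vector of $\rho\mapsto\Pi_{3d}(\rho\tilde f)$, in Newton coordinates on real polynomials of degree at most $3d$. This yields $\rho\ne0$ and a new $p$ of degree at most $3d$ with $\|\rho\tilde f+u_p\|\lesssim\varepsilon\|\rho\|$. Multiplying by $q'$ gives

$$\|q'(\rho f+u_p)\|\lesssim\delta_0\|q'\|\|\rho\|, \tag{12}$$

with $\delta_0=\varepsilon$.

**Step 4: Agnostic Case.** Now $\sum_i\mu_iqz_i$ need not be integral. Apply Lemma 2 again, with $\rho_i=\mu_iq$, exponent $16J$ in place of $E$, and $Q=H^{1/(8J)}$. Call the resulting polynomials $q'$ and $b_i'$. The degree of $q'$ is at most $d'=2L(16J+1)$.

Since $Q^{-1/(4J)}=B^{-2}$, (7) and (11) show that the integer vector $w'=\sum_ib_i'z_i-q'w$ satisfies

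$$\|q'h-w'\|\lesssim AB^{-2}+Q\beta\lesssim B^{-1},\qquad\|w'\|\lesssim QHA\le H^2.$$

Also, (8) gives $\operatorname{dist}(q'h,U_{d+d'})\lesssim H^{-2}\cdot HA\le B^{-1}$. Hence $\operatorname{dist}(w',U_{d+d'})\lesssim B^{-1}$.

If $w'\ne0$, Lemma 3 with $\kappa=1/(256J^2)$ makes this distance $\gtrsim B^{-1/2}$. So $w'=0$ for large $C_1$, and $\|q'h\|\lesssim B^{-1}$. As in Step 3, $q=0$ would force $w=0$.

Nonzero integer-valued polynomials of degree below $N$ have norm at least 1. Thus (12) holds with $\rho=q$ and $\delta_0=B^{-1}$.

**Step 5: Recovering the Moments.** In both cases we know $\rho$ and $p$ satisfying (12) for some unknown $q'\ne0$. By (6),

$$q_0q'(\rho f+u_p)=u_{q'(\rho p_0+q_0p)}.$$

Lemma 1(d), followed by Lemma 1(c), cancels $q'$ and gives

$$\|\rho p_0+q_0p\|\lesssim\delta_0\|\rho\|\|q_0\|.$$

The roots of $q_0$ lie in $[-1,N]$, so $|q_0(\zeta)|\ge\|q_0\|$ for $|\zeta|\ge4N$. By Lemma 1(a), $|\rho G+p|\lesssim\delta_0\|\rho\|$ for $4N\le|\zeta|\le5N$.

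Take $m>N$ nodes $\zeta_l=Re^{2\pi\jmath l/m}$, choosing the integer $R\in[4N,5N)$ that maximizes $\min_l|\rho(\zeta_l)|$. By Lemma 1(b),

$$|G(\zeta_l)+p(\zeta_l)/\rho(\zeta_l)|\lesssim\delta_0. \tag{13}$$

For $\ell<2K$ define

$$\psi_\ell(t)=\sum_{i\le\ell}(x-1)^{-i-1}\Delta^i\big((t+1)/N\big)^\ell.$$

Then $|\psi_\ell|_*\lesssim1$ and $x\psi_\ell(t-1)-\psi_\ell(t)=(t/N)^\ell$. Expanding a geometric series shows that, for $|t|\le N$,

$$\frac1m\sum_l\frac{\zeta_l\psi_\ell(\zeta_l)}{\zeta_l-t}=\frac{\psi_\ell(t)}{1-(t/R)^m}.$$

Apply this at the poles of $G$ and use (13). The estimates

$$\tilde m_\ell=-\frac1m\sum_l\zeta_l\psi_\ell(\zeta_l)\frac{p(\zeta_l)}{\rho(\zeta_l)} \tag{14}$$

satisfy $|\tilde m_\ell-m_\ell|\lesssim\delta_0+A4^{-m}$. For $m=N+\lceil\log_2(A/\delta_0)\rceil$, the error is $\lesssim\delta_0$.

**Recovery Condition.** Step 3 uses Lemma 3 with degree $2d\le40L/\eta$ and $\kappa=\eta/8$. Step 4 uses it with degree $d+d'\le38JL$ and $\kappa=1/(256J^2)$. It therefore suffices that $N\ge C_0\nu L/\eta^2$ or $N\ge C_0\nu J^3L$, respectively, with $C_0$ absolute. These bounds also imply the degree conditions in Lemmas 1 and 2.

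All computations need only polynomially many bits. The entries of the generator matrix in (9), and the reciprocal of its smallest singular value, are at most $B^{O(1)}$. Rounding it to $O(\log B)$ bits therefore changes all lengths by at most a factor 2. The projections have condition number $\lesssim1$ by Lemma 1(d). The singular vector in Step 3 is needed only up to a residual of order $\varepsilon$, and Lemma 1(b) controls the denominators in (14). We have proved the following theorem.

**Theorem 1.** *Let $\theta$ be admissible of type $\nu$, and fix $\eta\in(0,1]$ and $J\ge1$. There are an absolute constant $C_0$ and a constant $C$, depending only on $\theta\bmod2\pi$, $\nu$, $\eta$ and $J$, such that the following holds for all data obeying (1), (2) and the bound $A$.*

*(a) In the calibrated case, if*

$$N\ge C_0\nu\,\frac{2K+M}{\eta^2}\qquad\text{and}\qquad\varepsilon\le C^{-N}A^{-\eta},$$

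*then Algorithm 1 returns the moments (3) with error at most $C^N\varepsilon$.*

*(b) In the agnostic case, if $0<\delta<1$,*

$$N\ge C_0\nu J^3(2K+M)\qquad\text{and}\qquad\varepsilon\le\Big(\frac{\delta}{C^NA}\Big)^{128J^2},$$

*then it returns them with error at most $\delta$.*

*The algorithm is deterministic and runs in time polynomial in $N$ and $\log(A/\varepsilon)$.*

> **Algorithm 1: Super-resolution by Integer Annihilation**
>
> **Input:** $y[0],\dots,y[N]$, the parameters of Section II, and $\eta$ or $\delta$.
>
> **Result:** Estimates of the moments of $s_K$.
>
> 1. Compute $v=\Delta y$ and reduce the lattice (9) to obtain $(q,w)$.
> 2. If calibrated, form $\tilde f$ and compute $(\rho,p)$ as in Step 3.
> 3. If agnostic, set $\rho=q$ and let $-u_p$ be the projection of $qv+w$ onto $U_d$.
> 4. Evaluate (14).

**Practical Aspects.**

(a) *From Moments to Spikes.* Theorem 1 needs no separation. Separation enters only in the usual conversion of moments to parameters. Suppose $|t_k-t_l|\ge sN$ for $k\ne l$ and $|c_k|\ge c_{\min}$, where $0<s,c_{\min}\le1$.

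With $V=[(t_k/N)^l]_{k,l<K}$, the Hankel matrices $[m_{i+l}]$ and $[m_{i+l+1}]$ equal $V^{\mathsf T}\operatorname{diag}(\sigma_k)V$ and $V^{\mathsf T}\operatorname{diag}(\sigma_kt_k/N)V$. Lagrange interpolation gives $\|V^{-1}\|_2\le K(2/s)^K$. By the Bauer–Fike theorem, the matrix pencil method [25] amplifies small moment errors by at most $(2/s)^{O(K)}(NA/c_{\min})^{O(1)}$. So the spikes themselves are also recovered with polynomially many bits.

(b) *Bit Depth.* Part (a) of the theorem needs $\eta\log_2A+O(N)$ bits per sample to reach unit absolute accuracy. A conventional ADC spends about $\log_2A$ bits to quantize the same input with unit step.

(c) *Constants.* The proof permits $C_0=10^6$, which we have not optimized. Together with the factor $C^N$, this makes Theorem 1 a result about complexity. No claim about present hardware is made.

## IV. Fundamental Limits and Periodic Kernels

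**The Price of Unknown Folds.** Without a restriction on running time, $J$ takes the place that $M_\lambda$ has in [7]. In the next theorem faulty folds are counted in $J$, and no amplitude bound is assumed.

**Theorem 2.** *Let $e^{\jmath\theta}$ be transcendental, $e=0$ and $M=0$. If $N>6K+4J$, the data (1), (2) determine $s_K$. If $N<2K+2J$, they do not always determine it.*

*Proof.* Suppose two different signals give the same data. Then $g-g'=r-r'$ on $\{0,\dots,N\}$, and these values span a rational vector space of dimension at most $2J+1$. Clearing poles gives

$$q(n)(g-g')(n)=\frac{x^np(n)-x^{-n}\bar p(n)}{2\jmath},$$

where $q,p\ne0$, $\deg q\le2K$ and $\deg p<2K$.

Extend the $x$-adic valuation of $\mathbb Q(x)$ to a real-valued valuation $\operatorname{val}$ on $\mathbb C$. It is trivial on $\mathbb Q$, so its residue field has characteristic zero. A nonzero polynomial of degree $l$ has constant valuation at all but at most $l$ integers. To see this, divide by a coefficient of least valuation and reduce to the residue field.

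Apply this to $q,p,\bar p$, and discard also the possible index where the two terms in the numerator have equal valuation. At least $N-6K+2$ indices remain. On them,

$$\operatorname{val}\big((g-g')(n)\big)=\min(a+n,b-n)$$

for constants $a,b$. This function takes each value at most twice. Numbers with distinct valuations are linearly independent over $\mathbb Q$. Hence $N-6K+2\le2(2J+1)$, proving the first claim.

For the second, fix $2K$ distinct positions. Choose amplitudes, not all zero, such that the first differences of the filtered signal vanish at $\min(N,2K-1)$ indices. At most $2J$ differences remain. Split the spikes as $s_K-s_K'$, and split the remaining differences between $\Delta r$ and $-\Delta r'$, at most $J$ each. Setting $r[0]-r'[0]=(g-g')(0)$ gives identical data. ∎

**The Price of Precision.** Theorem 1(a) cannot hold with $N+1<K/\eta$. Fix $N$ and $K$ distinct positions, and let $A\to\infty$. A grid of amplitudes gives at least a constant times $A^K$ signals whose moment vectors are at least 1 apart. The possible modulo data are covered by $O(A^{\eta(N+1)})$ cubes of side $\varepsilon=C^{-N}A^{-\eta}$. Signals in the same cube can produce the same noisy data, so $\eta(N+1)\ge K$.

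In Theorem 1(b), the error must depend on $A$. Multiplying both the signal and an unknown threshold $\lambda\le1$ by $1-\varepsilon$ changes the data by at most $\varepsilon$. It can change the moments by a constant times $\varepsilon A$.

**Periodic Kernels.** We finally return to the model of [7]. Here $g$ lies in a known subspace, so a constant multiplier $q$ suffices. A cyclotomic norm replaces Lemma 3, quantifying the uniqueness argument of [9], [10].

**Theorem 3.** *Let $N\ge35J^2P$ be prime. Let $g=s_K*\varphi$, where $\varphi$ is any real $N$-periodic kernel with harmonics $|l|\le P$, $P\ge1$. Assume (1), (2) with $M=0$ and unknown $\mu_i$, and let $A$ bound $|g|$, $|y|$ and $|z_i|$. There is a constant $C=C(J)$ such that, if $0<\delta<1$ and $\varepsilon\le(\delta/(C^NA))^{8J^2}$, the Fourier coefficients $\hat g_l$ for $0<|l|\le P$ can be computed within $\delta$ in polynomial time.*

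If $\hat\varphi_1,\dots,\hat\varphi_{2K}\ne0$, deconvolution and Prony's method then give $s_K$.

*Proof.* Let $W$ be the space of sampled real trigonometric polynomials of degree at most $P$. For nonconstant $w\in\mathbb Z^N$, the DFT values at nonzero frequencies are the conjugates of a nonzero algebraic integer. Their product has modulus at least 1, so

$$1\le(N\|w\|)^{2P}\,(N\operatorname{dist}(w,W))^{N-1-2P}.$$

It follows that

$$\operatorname{dist}(w,W)\gtrsim\|w\|^{-1/(16J^2)}. \tag{15}$$

Write $r=r[0]+\sum_i\mu_iZ_i$ with $Z_i$ integral, $Z_i[0]=0$ and $\|Z_i\|\le NA$. Put $B=C_1^NA/\delta$, $H=B^{4J^2}$ and $\beta=AH^{-1/J}$, so that $\varepsilon\le H^{-2}$ for $C=C_1$.

Dirichlet's theorem gives an integer $1\le q^*\le H$ with every $q^*\mu_i$ within $2H^{-1/J}$ of an integer $b_i$. The pair $(q^*,\sum_ib_iZ_i)$ satisfies (10) with $y,W$ in place of $v,U_d$. LLL therefore finds a nonzero pair $(q,w)\in\mathbb Z\times\mathbb Z^N$ with $w[0]=0$ and the same bounds. By (15), $q\ne0$ for large $C_1$. Choose $u\in W$ with $\|qy+w+u\|\lesssim\beta$.

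Dirichlet's theorem also gives $1\le q'\le H^{1/(2J)}$ with every $q'q\mu_i$ within $2B^{-2}$ of an integer $b_i'$. The integer vector $w'=\sum_ib_i'Z_i-q'w$ then satisfies

$$\big\|q'\big(q(g-r[0])+u\big)-w'\big\|\lesssim B^{-1},\qquad\|w'\|\lesssim H^2.$$

Thus $\operatorname{dist}(w',W)\lesssim B^{-1}$. A nonconstant $w'$ would have distance $\gtrsim B^{-1/2}$ by (15), so $w'$ is constant for large $C_1$. Hence the known vector $-u/q$ equals $g$ up to a constant and an error $\lesssim B^{-1}$. Its DFT gives the required coefficients. ∎

## V. Conclusions

For the ideal low-pass kernel, folding changes neither the order of the number of samples needed for super-resolution nor its solvability in polynomial time. An integer-valued annihilator locates the spikes and the faulty folds together, and any number of regular folds is absorbed by a lattice.

Three gaps remain. The sample count in Theorem 1(a) scales as $\eta^{-2}$, against a lower bound of $\eta^{-1}$. The efficient agnostic decoder uses $O(J^3K)$ samples, whereas uniqueness needs only $O(K+J)$. For periodic kernels we have removed the dependence on the number of folds, but not on the bandwidth.
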